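# Sharp Exponential Bounds for Semi-supervised Imputation of High Missing Rate Data via Balanced Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-supervised imputation (Lan, Chen, Zou and Tsai, 2022) fills in a covariate by harmonic extension over a similarity graph. Its main guarantee is a Bernstein inequality for the average imputation error. That inequality has unspecified constants, requires smooth distributions, and assumes that missing subjects carry asymptotically no weight. We prove an inequality with explicit constants and an explicit centre for every stochastic weight matrix. We show that the original weights can be inconsistent under the original conditions, and we repair them by doubly stochastic scaling. When the data are missing completely at random, or through any known mechanism, the repaired method obeys a Bernstein inequality with no smoothness or density assumption, in any dimension, and with a missing rate that may tend to one. For a fixed distribution, the variance factor can be taken arbitrarily close to the semiparametric efficiency bound. This sharp form extends to unknown ignorable mechanisms with a smooth observation probability.

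**KEY WORDS:** Bernstein Inequality; Block-wise Missing; Doubly Stochastic Scaling; Harmonic Extension; Semiparametric Efficiency

## 1. INTRODUCTION

A basic test of an imputation method is whether the average of the values it supplies is close to the average of the values that are missing. Root-$n$ consistency of imputed averages is known for kernel imputation (Cheng, 1994), local polynomial matching (Holzmann and Meister, 2024) and sieve imputation (Han and Ding, 2026), in each case under smoothness or approximation conditions. Augmented weighting (Robins et al., 1994; Chernozhukov et al., 2018) needs no smoothness when the missing mechanism is known. Higher-order influence functions (Liu et al., 2017) need the least possible when it is not. Berrett (2024) and Xu et al. (2025) treat non-monotone patterns. These later approaches, however, are designed to estimate a parameter and do not produce a completed data set.

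For block-wise missing covariates, Lan et al. (2022), hereafter LCZT, proposed semi-supervised imputation (SSI). Let $\mathcal S_0$ and $\mathcal S_1$ be the subjects for whom covariate $j$ is missing and observed, respectively. LCZT compare two subjects through a product kernel in the response $Y$ and their commonly observed covariates. They normalize the rows to obtain a matrix $W$, and impute by the harmonic extension of Zhu et al. (2003),
$$\hat X_{\mathcal S_0j}=(I-W_{\mathcal S_0\mathcal S_0})^{-1}W_{\mathcal S_0\mathcal S_1}X_{\mathcal S_1j}.$$
With $\Delta=\sum_{i\in\mathcal S_0}(\hat X_{ij}-X_{ij})$, their Theorem 1 states that
$$P\Big(\frac{|\Delta|}{|\mathcal S_0|}>\frac\delta n\Big)\le 6\exp\Big(-\frac12\,\frac{\delta^2}{C_1n+C_2\delta}\Big).\tag{1.1}$$
We take $C_1$ and $C_2$ to be free of $n$ and $\delta$, as the consistency that LCZT deduce from (1.1) requires.

Their Conditions (C1)–(C6) ask for more derivatives than there are matching variables, an undersmoothed higher-order kernel, and an observed fraction bounded away from zero. They also require the weight on missing subjects to vanish, which removes the semi-supervised part of the method. Other theory for harmonic extension concerns individual values. Du et al. (2017) prove consistency when unlabelled subjects are few. Calder et al. (2020) allow low label rates for smooth densities and noiseless smooth labels, with error bounds no smaller than the bandwidth. The bounds of Belkin et al. (2004) depend on a spectral gap. To our knowledge, no root-$n$ exponential inequality for $\Delta$ is available once propagation through missing subjects matters.

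This article makes three contributions. First, Theorem 1 gives a Bernstein inequality for arbitrary nonnegative weights, bounded values and observation probabilities. Its centre is explicit and need not be zero. Indeed, Proposition 2 shows that (1.1) is false in general for the weights of LCZT, so the weights must be changed. Second, Theorem 2 shows that balanced weights satisfy (1.1) with explicit constants and without regularity assumptions. Third, Theorem 3 identifies the best variance factor and attains it, together with asymptotic normality and consistency of the individual imputations.

Several ingredients are borrowed. The random walk representation is from Zhu et al. (2003), and its partially absorbing form is from Wu et al. (2012). Doubly stochastic scaling (Sinkhorn and Knopp, 1967) has been used in graph learning by Zass and Shashua (2006), among others. Theorem 1 combines the inequality of Finner (1992), used as for read-$k$ families (cf. Gavinsky et al., 2015), with the random truncation device of Monte Carlo simulation (see, e.g., Rhee and Glynn, 2015). The consistency arguments follow the plan of Stone (1977).

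Section 2 presents the method and results, and Section 3 discusses their limits. Conditions and proofs appear in the supplementary material.

## 2. EXPONENTIAL BOUNDS FOR SEMI-SUPERVISED IMPUTATION

We treat in turn arbitrary weights, balanced weights, and the sharp constant. Throughout, $j$ is fixed, $x_i=X_{ij}\in[0,1]$, and $R_i$ indicates that $x_i$ is observed.

### *2.1. SSI with an arbitrary weight matrix*

Let $W=(w_{ik})$ be a nonnegative $n\times n$ matrix with unit row sums, and give each subject a *fidelity* $q_l\in(0,1]$. For $r\in[0,1]^n$, the *$r$-walk* moves according to $W$. After each move, it stops at its current subject $l$ with probability $q_lr_l$. Let $v_i(r)$ be the expected value of $x$ where the walk started from $i$ stops, counting $1/2$ if it never stops. When stopping is certain,
$$v(r)=\{I-W(I-A_r)\}^{-1}WA_rx,\qquad A_r=\operatorname{diag}(q_lr_l).\tag{2.1}$$
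We impute $\hat X_{ij}=v_i(R)$ for $i\in\mathcal S_0$. This uses $x_l$ and $q_l$ only for observed subjects, and for $q\equiv1$ it is the formula of LCZT. Thus $\Delta=F(R)$, where
$$F(r)=\sum_i(1-r_i)\{v_i(r)-x_i\}.$$

Given observation probabilities $\pi=(\pi_i)$, put $\alpha_i=\pi_iq_i$, $A=A_\pi$ and $n_0=\sum_i(1-\pi_i)$. Define the centre $B=F(\pi)$ and
$$\tau=\sum_i(1-\pi_i)\,P_i(\text{the }\pi\text{-walk never stops, or stops at a subject it has visited before}),$$
$$\Lambda=\max_l\sum_iP_i(\text{the }(\pi/2)\text{-walk visits }l).$$
Here $P_i$ refers to a walk started from $i$, and the start counts as a visit.

**Theorem 1.** *Let $W$, $q$, $x$ and $\pi$ be arbitrary as above, and let the $R_i$ be independent Bernoulli$(\pi_i)$ variables. Then, for every $\delta>0$,*
$$P(|\Delta-B|\ge\tau+\delta)\le2\exp\Big\{-\frac{\delta^2}{2\Lambda(2n_0+\delta/3)}\Big\}.$$

Theorem 1 applies to the Gaussian weights of LCZT for any missing patterns. To see this, condition on all data values and on the missingness indicators outside the block containing $j$. The rows of $W$ that enter the imputation do not involve that block.

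The centre has a simple description when all $\alpha_l>0$. Start the $\pi$-walk with mass $1-\pi_i$ at each $i$. The vector $\nu$ of expected arrivals is the unique solution of
$$\nu^\top=\{\mathbf 1-\pi+(I-A)\nu\}^\top W,\tag{2.2}$$
and $B=\sum_l\{\alpha_l\nu_l-(1-\pi_l)\}x_l$. Hence $B=0$ for every $x$ if and only if
$$c^\top W=c^\top,\qquad\text{where }c_l=(1-\pi_l)/\alpha_l.\tag{2.3}$$
For $q\equiv1$ and a constant $\pi_l\in(0,1)$, this says that $W$ is doubly stochastic.

The next two results show what the row normalization of LCZT can and cannot do. Suppose first that all subjects in $\mathcal S_0$ have one pattern, which is contained in every other pattern. With a common bandwidth, the Gaussian affinities then take the form
$$a_{ik}=\exp(-|z_i-z_k|_2^2/h^2),\qquad z_i\in[0,1]^d,\tag{2.4}$$
where $|\cdot|_2$ is the Euclidean norm.

**Proposition 1.** *Let $w_{ik}=a_{ik}/\sum_la_{il}$ with (2.4), let $q\equiv1$, and let $\pi_i\ge\alpha>0$. For all points $z_i$ and all $h\le1$,*
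$$\Lambda\le C_d\,\alpha^{-d-2},\qquad \tau\le C_d\,\alpha^{-d-3}h^{-d},$$
*where $C_d$ depends only on $d$. Suppose also that the subjects are iid, $R_i$ is independent of $x_i$ given $z_i$, $h\to0$ and $nh^d\to\infty$. Then $\Delta/n\to_p0$.*

**Proposition 2.** *There is a distribution with three covariates, missing completely at random, that satisfies Conditions (C1)–(C6) of LCZT and for which their method gives $\Delta/|\mathcal S_0|\to_pb_0>0$. The same limit holds for the Gaussian kernel.*

### *2.2. SSI with balanced weights*

We now build weights that satisfy (2.3) for any family of missing patterns. Fix a list $\mathcal G$ of pairs $(\mathcal D,\mathcal D')$ of patterns, with $j\notin\mathcal D$ and $j\in\mathcal D'$, in which every pattern occurs. Each subject independently draws a *group* $G_i$ from the pairs containing its pattern, with positive probabilities that depend only on that pattern. If $G_i=(\mathcal D,\mathcal D')$, put
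$$z_i=(Y_i,\;X_{ik}:k\in\mathcal D\cap\mathcal D'),\qquad Z_i=(G_i,z_i).$$
Let $d$ be the largest dimension of $z_i$. Weights between different groups are zero.

Within groups we use the theorem of Sinkhorn and Knopp (1967). It states that a nonnegative matrix whose support is a union of supports of permutation matrices can be made doubly stochastic by scaling its rows and columns, and that the resulting matrix is unique. We consider two choices.

1. *Symmetric weights.* Scale (2.4). By uniqueness, $w_{ik}=s_ia_{ik}s_k$ for some $s_i>0$.
2. *One-sided weights.* Fix an integer $M\ge2$, and list the $n_g$ members of group $g$ cyclically by index. Keep $a_{ik}$ only when $k$ is among the $\max(1,\lfloor n_g/M\rfloor)$ successors of $i$, and then scale. Here $a_{ik}$ may be any positive function of $(Z_i,Z_k)$.

Condition (2.3) now holds if $q_i$ is proportional, within each group, to the odds of being missing. For data missing completely at random (MCAR), this means $q\equiv1$, and no probabilities need to be known.

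**Theorem 2.** *Assume Conditions (A1) and (A2) in Appendix A, so that $\pi_iq_i\ge\alpha$. Then, for every $n$ and $\delta>0$,*
$$P(|\Delta|\ge\tau_*+\delta)\le2\exp\Big(-\frac{\alpha\delta^2}{12n+2\delta}\Big).$$
*For symmetric weights, $\tau_*=e|\mathcal G|\lceil\sqrt d/h\rceil^d/\alpha$. For one-sided weights, $\tau_*=n(1-\alpha)^{M-1}+|\mathcal G|/\alpha$. In particular, if $\tau_*\le\sqrt{n/\alpha}$, then*
$$P(|\Delta|>\delta)\le3\exp\Big(-\frac12\,\frac{\delta^2}{C_1n+C_2\delta}\Big)\tag{2.5}$$
*with $C_1=12/\alpha$ and $C_2=2/\alpha$.*

For symmetric weights, (2.5) requires only that $n\alpha h^{2d}$ exceed a constant when $h\le1$, so no undersmoothing is needed. For one-sided weights with $M\ge1+\alpha^{-1}\log n$, it requires only $n\alpha\ge4|\mathcal G|^2$. It then holds for every distribution, dimension, positive kernel and bandwidth. In both cases $\alpha$ may tend to zero, and $\Delta/n=O_p\{(n\alpha)^{-1/2}\}$. For two patterns under MCAR, $n\alpha$ is the expected number of observed values.

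**Remark 1:** For a fixed distribution, (2.5) implies (1.1) after a change of constants. Indeed, only $\delta\le n$ matters in (1.1), and $|\mathcal S_0|\ge nP(R_1=0)/2$ outside an event of probability at most $\exp\{-nP(R_1=0)/8\}$. For a discrete covariate, take $x_i$ to be a class indicator. This gives the counterpart of Theorem 2 of LCZT.

### *2.3. The sharp constant and unknown missing mechanisms*

When the odds of being missing are unknown, we estimate the fidelities by cross-fitting, using the constants $b$ and $\kappa$ of Appendix A.

1. Split each group into two halves by independent fair coins, and form symmetric weights within each half.
2. Cut the unit cube into cells of side $\ell=1/\lceil n^{1/(b+d)}\rceil$. For subject $i$, regress $R$ on polynomials in $z$ of degree at most $\lfloor b\rfloor$, using the subjects in the same cell from the other half of its group. Take the minimum-norm least squares solution, and let $\tilde\pi_i$ be its value at $z_i$.
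3. Clip $\tilde\pi_i$ to $[\kappa/2,1-\kappa/2]$, call the result $\hat\pi_i$, and set $q_i=\kappa(1-\hat\pi_i)/(2\hat\pi_i)$.

Define
$$m_i=E(x_i\mid Z_i,R_i=0),\qquad\varphi_i=(R_i/\pi_i-1)(x_i-m_i),\qquad\sigma^2=E\varphi_i^2.$$

**Theorem 3.** *Use symmetric weights. Assume Conditions (A1) and (A4) in Appendix A, and either (A2), or (A3) with the estimated fidelities. Then:*

*(i) for every $C_1>\sigma^2$ there is a finite $C_2$ such that (2.5) holds for all $n$ and all $\delta>0$;*

*(ii) $\Delta/\sqrt n\to_dN(0,\sigma^2)$;*

*(iii) $n^{-1}E\sum_{i\in\mathcal S_0}|\hat X_{ij}-m_i|\to0$.*

By (ii), no $C_1<\sigma^2$ is possible in (2.5). By (iii), the accuracy of the average does not come at the expense of consistency of the individual imputations. Neither case of the theorem assumes any smoothness of the regression function or of the covariate density.

**Remark 2:** The factor $\sigma^2$ is also optimal among regular methods. Suppose that $R_i$ is independent of $x_i$ given $Z_i$, and that the law of $(Z_i,x_i)$ is unrestricted. Consider any imputation based on $(Z_i,R_i,R_ix_i)$ whose completed-data mean is regular and asymptotically linear for $\mu=Ex_i$. By Robins et al. (1994), its influence function is $R(x-\mu)/\pi-(R/\pi-1)g(Z)$ for some $g$. Its $\Delta/\sqrt n$ therefore has limiting variance
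$$E\big[\pi^{-1}(1-\pi)\{x-\mu-g(Z)\}^2\big]\ge\sigma^2.$$
If $x_i$ is a fair coin independent of $Z_i$ and $\pi_i\equiv\alpha$, then $\sigma^2=(1-\alpha)/(4\alpha)$. Thus the order $1/\alpha$ of $C_1$ in Theorem 2 cannot be improved at high missing rates.

## 3. CONCLUDING REMARKS

The total error of harmonic imputation concentrates about an explicit centre, which vanishes identically exactly under the balance condition (2.3). Enforcing that condition keeps the closed form of SSI. It also turns (1.1) into a valid inequality with explicit constants or, for a fixed distribution, a sharp variance factor.

Three questions remain. First, we assume a bounded covariate, and heavier tails need a separate argument. Second, $\sigma^2$ is efficient relative to the matching variables $Z_i$. With several patterns, sharing information across groups may reduce it further. Third, Condition (A3) is not the minimal smoothness condition for root-$n$ estimation (see Liu et al., 2017), and we do not know how far it can be weakened for this method.

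## REFERENCES

Belkin, M., Matveeva, I. and Niyogi, P. (2004). "Regularization and semi-supervised learning on large graphs," *Conference on Learning Theory*, 624–638.

Berrett, T. B. (2024). "Efficient estimation with incomplete data via generalised ANOVA decompositions," arXiv preprint.

Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). "Moment inequalities for functions of independent random variables," *Annals of Probability*, 33, 514–560.

Calder, J., Slepčev, D. and Thorpe, M. (2020). "Rates of convergence for Laplacian semi-supervised learning with low labeling rates," arXiv:2006.02765.

Cheng, P. E. (1994). "Nonparametric estimation of mean functionals with data missing at random," *Journal of the American Statistical Association*, 89, 81–87.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). "Double/debiased machine learning for treatment and structural parameters," *Econometrics Journal*, 21, C1–C68.

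Du, C., Zhao, Y. and Wang, F. (2017). "On consistency of graph-based semi-supervised learning," arXiv:1703.06177.

Finner, H. (1992). "A generalization of Hölder's inequality and some probability inequalities," *Annals of Probability*, 20, 1893–1901.

Gavinsky, D., Lovett, S., Saks, M. and Srinivasan, S. (2015). "A tail bound for read-$k$ families of functions," *Random Structures & Algorithms*, 47, 99–108.

Götze, F. and Sambale, H. (2020). "Second order concentration via logarithmic Sobolev inequalities," *Bernoulli*, 26, 93–126.

Han, F. and Ding, P. (2026). "Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect," arXiv:2609.38692.

Holzmann, H. and Meister, A. (2024). "Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations," arXiv:2407.08494.

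Lan, W., Chen, X., Zou, T. and Tsai, C.-L. (2022). "Imputations for high missing rate data in covariates via semi-supervised learning approach," arXiv:2205.07302.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). "Semiparametric efficient empirical higher order influence function estimators," arXiv:1705.07577.

Rhee, C.-H. and Glynn, P. W. (2015). "Unbiased estimation with square root convergence for SDE models," *Operations Research*, 63, 1026–1043.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). "Estimation of regression coefficients when some regressors are not always observed," *Journal of the American Statistical Association*, 89, 846–866.

Sinkhorn, R. and Knopp, P. (1967). "Concerning nonnegative matrices and doubly stochastic matrices," *Pacific Journal of Mathematics*, 21, 343–348.

Stone, C. J. (1977). "Consistent nonparametric regression," *Annals of Statistics*, 5, 595–620.

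Wu, X.-M., Li, Z., So, A. M.-C., Wright, J. and Chang, S.-F. (2012). "Learning with partially absorbing random walks," *Advances in Neural Information Processing Systems*, 25.

Xu, Q., Testa, L., Lei, J. and Roeder, K. (2025). "Towards efficient inference under nonmonotone missingness with general imputation," arXiv:2509.24158.

Zass, R. and Shashua, A. (2006). "Doubly stochastic normalization for spectral clustering," *Advances in Neural Information Processing Systems*, 19.

Zhu, X., Ghahramani, Z. and Lafferty, J. (2003). "Semi-supervised learning using Gaussian fields and harmonic functions," *International Conference on Machine Learning*, 912–919.

# Supplementary Material

Appendix A lists the conditions, and Appendices B–E contain the proofs. We write $|\cdot|_p$ for vector norms and $\|U\|_p=(E|U|^p)^{1/p}$. The operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. The constant $C$ may change from line to line.

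## Appendix A: Technical Conditions

**(A1)** The subjects are iid, $Y$ and the covariates take values in $[0,1]$, and groups are formed as in Section 2.2.

**(A2)** (Known odds.) Let $\pi_i=P(R_i=1\mid Z_i,x_i)$. The fidelities $q_i=q(Z_i,x_i)$ satisfy $\pi_iq_i\ge\alpha>0$ and $1-\pi_i=c(G_i)\pi_iq_i$ for some function $c$, which need not be known.

**(A3)** (Unknown odds.) We have $E(x_i\mid Z_i,R_i)=E(x_i\mid Z_i)$. Within each group, $z_i$ has a density on the unit cube that is bounded above and away from zero. Moreover, $\pi_i=P(R_i=1\mid Z_i)$ is a Hölder function of $z_i$ of order $b>d$.

**(A4)** The law of a subject and its group, and under (A2) the function $q$, do not depend on $n$. For some $\kappa>0$, we have $\kappa\le\pi_i\le1-\kappa$. Finally, $h\to0$ and $nh^{2d}\to\infty$.

Condition (A1) allows discrete and singular distributions. Unbounded matching variables can first be mapped into $[0,1]$. Condition (A2) holds under MCAR with $q\equiv1$, and it also covers known nonignorable mechanisms. The first part of (A3) is Condition (C6) of LCZT, in the form used in their proof, but only for the pairs in $\mathcal G$. Their Condition (C1) imposes smoothness of order above $d+1/2$ on three functions, whereas (A3) imposes order above $d$ on one. Their proof also uses lower bounds on densities and pattern probabilities. We need no counterpart of their Condition (C4), which makes the weight on missing subjects vanish.

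## Appendix B: Proof of Theorem 1

We use the following inequality of Finner (1992). Let $f_u\ge0$ be finitely many functions of independent variables $R_1,\dots,R_n$, with $f_u$ depending only on the coordinates in $S_u$. If $\theta_u\ge0$ and $\sum_{u:\,l\in S_u}\theta_u\le1$ for every $l$, then
$$E\prod_uf_u^{\theta_u}\le\prod_u(Ef_u)^{\theta_u}.$$

Replacing $x$ by $\mathbf 1-x$ changes the signs of $\Delta$ and $B$, so it suffices to bound the lower tail. We do so by bounding $\Delta$ from below by an average of functions that each depend on few coordinates.

Fix an integer $T$. For a path $\gamma=(\gamma_0,\dots,\gamma_T)$ with $\gamma_0=i$, and for $1\le t\le T$, define
$$\psi_t(r)=(1-r_i)\Big\{\prod_{s=1}^{t-1}(1-q_{\gamma_s}r_{\gamma_s})\Big\}q_{\gamma_t}r_{\gamma_t}.\tag{S.1}$$
Call $t$ *new* if $\gamma_t\notin\{\gamma_0,\dots,\gamma_{t-1}\}$. For new $t$ we have $E\psi_t(R)\ge\psi_t(\pi)$. This is because the expectation factorizes over subjects, $E(1-q_lR_l)^k\ge(1-\alpha_l)^k$, and $E\{(1-R_i)(1-q_iR_i)^k\}=1-\pi_i$.

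Set $\tilde\psi_t=\psi_t(R)\psi_t(\pi)/E\psi_t(R)$ for new $t$, with $0/0=0$, and set $\tilde\psi_t=0$ otherwise. Then
$$0\le\tilde\psi_t\le\psi_t(R),\qquad\sum_t\tilde\psi_t\le1-R_i,\qquad E\tilde\psi_t=\psi_t(\pi)1\{t\text{ is new}\}.$$

Let $\rho_t=\prod_{s=1}^{t-1}(1-\alpha_{\gamma_s}/2)$. Independently of $R$, draw $\gamma$ from the chain $W$ started at $i$, and then draw $L\in\{1,\dots,T\}$ with $P(L\ge t\mid\gamma)=\rho_t$. Write $E_i$ for expectation over $(\gamma,L)$, and put
$$\zeta=\sum_{t\le L}\tilde\psi_t\,x_{\gamma_t}/\rho_t-(1-R_i)x_i.$$
Then $\zeta\ge-1$, and $\zeta$ depends on $R$ only through $R_{\gamma_0},\dots,R_{\gamma_L}$. Averaging over $L$ removes the factors $1/\rho_t$. Since $0\le x\le1$, it follows that
$$\sum_iE_i\zeta\le\Delta,\qquad\lim_{T\to\infty}\sum_iEE_i\zeta\ge B-\tau.\tag{S.2}$$

We next bound the second moment. On the event $R_i=0$, the variable $\zeta$ is a convex combination of the numbers $x_{\gamma_t}1\{L\ge t\}/\rho_t-x_i$, with weights $\tilde\psi_t$, and of $-x_i$. The mean square over $L$ of the $t$-th number is
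$$x_{\gamma_t}^2(1/\rho_t-1)+(x_{\gamma_t}-x_i)^2\le1/\rho_t.$$
Jensen's inequality therefore gives
$$E(\zeta^2\mid\gamma)\le(1-\pi_i)+\sum_{t\le T}\psi_t(\pi)(1/\rho_t-1).$$
Now $(1-\pi_i)-\sum_{t\le T}\psi_t(\pi)\le(1-\pi_i)\rho_{T+1}$. Because $1-a\le(1-a/2)^2$, we also have
$$\psi_t(\pi)/\rho_t\le(1-\pi_i)\alpha_{\gamma_t}\rho_t=2(1-\pi_i)(\rho_t-\rho_{t+1}).$$
Summing over $t$ yields $E(\zeta^2\mid\gamma)\le2(1-\pi_i)$.

The path $(\gamma_0,\dots,\gamma_L)$ is the $(\pi/2)$-walk truncated at time $T$. Hence Finner's inequality applies to the functions $e^{-\lambda\zeta}$, indexed by $(i,\gamma,L)$, with weights $P_i(\gamma,L)/\Lambda$. For $\lambda>0$ and $\zeta\ge-1$, we have $e^{-\lambda\zeta}\le1-\lambda\zeta+(e^\lambda-1-\lambda)\zeta^2$. Together with (S.2), this gives
$$\log Ee^{-\lambda\Delta/\Lambda}\le\frac1\Lambda\sum_iE_i\log E(e^{-\lambda\zeta}\mid\gamma,L)\le-\frac\lambda\Lambda\sum_iEE_i\zeta+\frac{2n_0}\Lambda(e^\lambda-1-\lambda).$$
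Letting $T\to\infty$, we obtain for $0<\lambda<3$
$$\log E\exp\{-\lambda(\Delta-B+\tau)/\Lambda\}\le\frac{2n_0}{\Lambda}\cdot\frac{\lambda^2}{2(1-\lambda/3)}.$$
The case $n_0=0$ is trivial. Otherwise, Markov's inequality with $\lambda=\delta/(2n_0+\delta/3)$ completes the proof. ∎

## Appendix C: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Measure distances in units of $h$, and partition space into congruent cubes of diameter one. Let $N_Q$ be the number of subjects in cube $Q$, and put $\deg(k)=\sum_la_{kl}$. Then $\deg(k)\ge N_Q/e$ for $k\in Q$. Summing Gaussian tails over cubes gives, for all $l$, $\rho\ge0$ and $N>0$,
$$\sum_kw_{kl}1\{|z_k-z_l|_2\ge\rho\}\le Ce^{-\rho^2/2},\qquad\sum_{k:\deg(k)\le N}a_{kl}\le CN,\qquad\operatorname{tr}W\le Ch^{-d}.\tag{S.3}$$

For a nonempty cube $Q$ and $s\ge1$, let $\mu^\top=\mathbf 1_Q^\top W^{s-1}$. This vector has total mass $N_Q$. Since the degree vector is stationary for $W$, we have $\mu_k\le e\deg(k)/N_Q$. Splitting according to whether $\deg(k)\le N_Q$ gives
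$$\sum_{i\in Q}(W^s)_{il}=\sum_k\frac{\mu_ka_{kl}}{\deg(k)}\le\frac e{N_Q}\sum_{k:\deg(k)\le N_Q}a_{kl}+1\le C.$$

Let $\chi_s$ be the largest column sum of $W^s$, and fix $t\ge1$ and $\rho\ge1$. A path of length $s\le t$ ending at $l$ either starts within distance $t\rho$ of $z_l$ or contains a step longer than $\rho$. Hence
$$\chi_s\le C(t\rho)^d+Ce^{-\rho^2/2}\sum_{u=0}^{s-1}\chi_u\chi_{s-1-u},$$
where we may take $C\ge1$. Put $\bar\chi=2C(t\rho)^d$ and $\rho=C't^{1/d}$. For $C'$ large, $Cte^{-\rho^2/2}\bar\chi\le1/2$ for every $t$. Induction on $s$ then gives $\chi_t\le\bar\chi\le C_dt^{d+1}$. Consequently,
$$\Lambda\le1+\sum_{t\ge1}(1-\alpha/2)^{t-1}\chi_t\le C_d\alpha^{-d-2}.$$
The matrix $W$ is similar to a positive semidefinite matrix, so its eigenvalues lie in $[0,1]$. A union bound over the time and place of the earlier visit gives
$$\tau\le\sum_{s\ge0}(1-\alpha)^s\chi_s\sum_{t\ge1}(1-\alpha)^{t-1}\operatorname{tr}W^t\le C_d\alpha^{-d-3}h^{-d}.$$

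For consistency, apply Theorem 1 conditionally on all $(z_i,x_i)$. It remains to show that $B/n\to_p0$. Put $m_i=E(x_i\mid z_i)$ and $v=v(\pi)$. By (2.1),
$$\{I-W(I-A)\}(v-m)=WA(x-m)+(Wm-m).\tag{S.4}$$
The inverse of the matrix on the left has $\ell_1$ operator norm at most $\sum_t(1-\alpha)^t\chi_t\le C$. Given the $z_i$, the entries of $A(x-m)$ are independent and centred. Since $w_{ik}\le w_{ii}$, we have $\|W\|_F^2\le\operatorname{tr}W$. Thus
$$E|WA(x-m)|_1\le C(nh^{-d})^{1/2}=o(n).$$
Next approximate the regression function within $\epsilon$ in $L^1$ by a Lipschitz function. The first bound in (S.3) gives $E|Wm-m|_1\le Cn\epsilon+C_\epsilon nh$. Hence $E|v-m|_1=o(n)$. Finally, $\sum_i(1-\pi_i)(m_i-x_i)$ is a centred iid sum, so $B=o_p(n)$. ∎

**Proof of Proposition 2.** Let $Y$, $X_1$ and $X_2$ be independent on $[0,1]$. Let $Y$ and $X_2$ be uniform, and let $X_1$ have density $f(u)=1/2+u$. Given these variables, let $X_3$ have density $1+(X_1-1/2)(2u-1)$ on $[0,1]$. Its conditional mean is $m(X_1)=1/2+(X_1-1/2)/6$. Put $\mu=EX_3$.

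Assign the patterns $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ with equal probabilities, independently of the data. Take both bandwidths equal to $h=n^{-1/7}$, and use the fourth-order Lipschitz kernel
$$K(u)=\tfrac{15}{32}(1-u^2)(3-7u^2)1\{|u|\le1\}.$$
The affinity $a_{ik}$ of LCZT is the product of the factors $K(\text{difference}/h)$ over $Y$ and the shared covariates.

The joint density is a positive polynomial on its support, the mechanism is MCAR, $nh^6\to\infty$ and $nh^8\to0$. Thus Conditions (C1)–(C3), (C5) and (C6) hold, with $d_0=3$ and $b=4$ in the notation of LCZT. Here smoothness is understood on the support, as the density lower bound in their proof requires.

Let $\omega(z)=h^{-1}\int_0^1K\{(z-y)/h\}\,dy$. Since $\int_0^tK\ge0$ for all $t\ge0$, the function $\omega$ is bounded and at least $1/3$ on $[0,1]$ for small $h$. It tends to one uniformly on compact subsets of $(0,1)$. Bernstein's inequality and a union bound give the following, uniformly over subjects $i$ with pattern $D_i=\{1,2\}$, for $s=0,1$:
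$$\frac3{nh^2}\sum_{k:D_k=\{1,3\}}a_{ik}X_{k3}^s=\omega(Y_i)\omega(X_{i1})f(X_{i1})m(X_{i1})^s+o_p(1),$$
$$\frac3{nh^2}\sum_{k:D_k=\{2,3\}}a_{ik}X_{k3}^s=\omega(Y_i)\omega(X_{i2})\mu^s+o_p(1).$$
The sum of $|a_{ik}|$ is uniformly $O_p(nh^2)$ over these two patterns, and uniformly $O_p(nh^3)$ over the pattern of $i$. The same orders hold for the other two covariates, which verifies (C4).

For $j=3$, the absolute row sums of $W_{\mathcal S_0\mathcal S_0}$ are therefore uniformly $O_p(h)$. It follows that the imputed values are uniformly $O_p(1)$. Outside a boundary strip of arbitrarily small fixed width, they satisfy
$$\hat X_{i3}=\frac{f(X_{i1})m(X_{i1})+\mu}{f(X_{i1})+1}+o_p(1)$$
uniformly. By the law of large numbers,
$$\frac{\Delta}{|\mathcal S_0|}\to_pb_0=\operatorname{cov}\Big\{\frac{f(X_1)}{1+f(X_1)},\,m(X_1)\Big\}.$$
Both functions are strictly increasing, so $b_0>0$. The argument is unchanged for the Gaussian kernel, since a constant factor in $K$ cancels between the two donor patterns. ∎

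## Appendix D: Proof of Theorem 2

Condition on all $(Z_i,x_i)$. Then $W$ and $q$ are fixed, and the $R_i$ are independent Bernoulli$(\pi_i)$ variables. Since $W$ is doubly stochastic,
$$\Lambda\le1+\sum_{t\ge1}(1-\alpha/2)^{t-1}\le3/\alpha.$$
The vector $c_i=c(G_i)$ is constant on the blocks of $W$. Hence (2.3) holds, so $\nu=c$ and $B=0$. It remains to show that $\tau\le\tau_*$.

Consider symmetric weights. The expected mass departing from $l$ is $(1-\pi_l)+(1-\alpha_l)c_l=c_l$. After a departure, the probability of stopping at $l$ exactly $t$ steps later is at most $(1-\alpha)^{t-1}(W^t)_{ll}\alpha_l$. We have $c_l\alpha_l\le1$, and the eigenvalues of $W$ lie in $[0,1]$. Therefore
$$\tau\le\sum_{t\ge1}(1-\alpha)^{t-1}\operatorname{tr}W^t\le\operatorname{tr}W/\alpha.$$
Let $Q$ be the members of one group in a cube of diameter at most $h$, and let $i$ maximize $s_i$ over $Q$. Then
$$1\ge e^{-1}\sum_{k\in Q}s_is_k\ge e^{-1}\sum_{k\in Q}w_{kk}.$$
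Summing over cubes gives
$$\|W\|_F^2\le\operatorname{tr}W\le e|\mathcal G|\lceil\sqrt d/h\rceil^d.\tag{S.5}$$

For one-sided weights, a closed path in group $g$ has at least $\min(M,n_g)$ steps. Using $k(1-\alpha)^{k-1}\le1/\alpha$, we obtain
$$\tau\le\sum_{g:\,n_g\ge1}n_g(1-\alpha)^{\min(M,n_g)-1}\le n(1-\alpha)^{M-1}+|\mathcal G|/\alpha.$$

Theorem 1 now gives the first assertion. For (2.5) with $\delta>\tau_*$, use $(\delta-\tau_*)^2\ge\delta^2/2-\tau_*^2$ and $2e^{1/12}<3$. For $\delta\le\tau_*$, the right side of (2.5) exceeds one. ∎

## Appendix E: Proof of Theorem 3

Call a sequence $U_n$ *negligible* if $\|U_n\|_p=o(\sqrt{np})$ for every sequence $2\le p=p_n=o(n)$. We fix such a sequence and show that $\Delta-\sum_i\varphi_i$ is negligible. By (S.5) and (A4), $\operatorname{tr}W$ has a nonrandom bound of order $o(\sqrt n)$. Under (A3), we may take $\alpha=\kappa^3/4$.

**Step 1: Two moment bounds.** Let $U$ be a function of independent variables, and let $U_l'$ be its value after the $l$-th variable is resampled. Put $V^+=\sum_lE'(U-U_l')_+^2$, where $E'$ averages over the resampling. Theorem 2 of Boucheron et al. (2005) gives, for $p\ge2$,
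$$\|(U-EU)_+\|_p\le\sqrt{3p}\,\|\sqrt{V^+}\|_p.$$

Suppose $\xi$ has independent centred entries in $[-1,1]$, and $S$ is a fixed matrix. For $U=|S\xi|_2$, convexity gives $V^+\le4\|S\|_{\rm op}^2$, and $EU\le\|S\|_F$. Hence
$$\big\||S\xi|_2\big\|_p\le\|S\|_F+C\sqrt p\,\|S\|_{\rm op}.\tag{S.6}$$
In particular, $\|g^\top\xi\|_p\le C\sqrt p\,|g|_2$ for a fixed vector $g$.

Next let $f$ be a multilinear polynomial whose Hessian $H$ satisfies $\|H\|_F\le H_1$ and $\|H\|_{\rm op}\le H_2$ on $\{0,1\}^n$. Then
$$\|f(R)-f(\pi)-\nabla f(\pi)^\top(R-\pi)\|_p\le C(H_1\sqrt p+H_2p).\tag{S.7}$$
Bounds of this type are known (cf. Götze and Sambale, 2020), and we include the argument. The variable on the left is centred. For it and its negative, $\sqrt{V^+}\le U:=|\nabla f(R)-\nabla f(\pi)|_2$. The Efron–Stein inequality gives $EU^2\le H_1^2$. Flipping $R_k$ decreases $U$ by at most $|\{H(R)u\}_k|$, where $u$ is a unit vector along $\nabla f(R)-\nabla f(\pi)$. So $U$ has $V^+\le H_2^2$, and $\|U\|_p\le H_1+\sqrt{3p}H_2$. This proves (S.7).

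**Step 2: Linearization.** Hold $W$, $q$, $x$ and $\pi$ fixed, and put $T=\lceil\alpha^{-1}\log(n/p)\rceil$. For a path $\gamma$ of length $t\ge1$, write $w_\gamma=\prod_{s=1}^tw_{\gamma_{s-1}\gamma_s}$, and write $\psi_\gamma$ for (S.1). Let $\Gamma$ be the set of paths with $t\le T$ and no repeated subject. Define
$$F_T(r)=\sum_{\gamma\in\Gamma}w_\gamma\psi_\gamma(r)(x_{\gamma_t}-x_{\gamma_0}),\qquad N_T(r)=\sum_i(1-r_i)-\sum_{\gamma\in\Gamma}w_\gamma\psi_\gamma(r).$$
Both are multilinear, and $|F-F_T|\le N_T$ on $[0,1]^n$. By double stochasticity, the Hessian of each is bounded entrywise in absolute value by
$$2\sum_{t\le T}\ \sum_{0\le s<s'\le t}W^{s'-s}.$$
Thus (S.7) applies to both, with $H_1=2T^3\|W\|_F$ and $H_2=2T^3$.

Paths of length $t$ have total weight at most $n$, and those with a repetition have total weight at most $t^2\operatorname{tr}W$. Since $\psi_\gamma(\pi)\le(1-\alpha)^{t-1}$,
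$$\eta:=\sum_{\gamma\notin\Gamma}(t+1)w_\gamma\psi_\gamma(\pi)\le C\{\operatorname{tr}W+nT(1-\alpha)^T\}\le C(\operatorname{tr}W+Tp).$$

Near $\pi$, both $F-F_T$ and $N_T$ are geometrically convergent sums of $w_\gamma\psi_\gamma$ over $\gamma\notin\Gamma$, with coefficients in $[-1,1]$. Their absolute values at $\pi$ are at most $\eta$. If $\gamma$ visits $l$ exactly $k$ times, then $|\partial_l\psi_\gamma(\pi)|\le k\psi_\gamma(\pi)/\kappa$. Hence their gradients at $\pi$ have $\ell_1$ norm at most $C\eta$. By double stochasticity, their $\ell_\infty$ norms are at most $C\sum_t(t+1)(1-\alpha)^{t-1}\le C$. Their Euclidean norms are therefore at most $C\sqrt\eta$.

Combining these facts with (S.6) and (S.7) gives
$$\|F(R)-F(\pi)-\nabla F(\pi)^\top(R-\pi)\|_p\le C\big\{\eta+\sqrt{p\eta}+T^3(\sqrt{p\operatorname{tr}W}+p)\big\}=o(\sqrt{np}).\tag{S.8}$$
The last step uses $\operatorname{tr}W=o(\sqrt n)$, $T=O(\log n)$ and $T^3\sqrt{p/n}\to0$. The bound is uniform in the quantities held fixed.

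**Step 3: The value and gradient at $\pi$.** Let $c$ be constant on the blocks of $W$. Put $\beta_i=c_i\alpha_i-(1-\pi_i)$ and $v=v(\pi)$. Multiplying $v=W\{Ax+(I-A)v\}$ by $c^\top$ gives $c^\top A(x-v)=0$. Hence
$$F(\pi)=\beta^\top(x-v).\tag{S.9}$$
Differentiating the same equation gives $\partial_lF(\pi)=(1+q_l\nu_l)(x_l-v_l)$, with $\nu$ as in (2.2). Moreover,
$$(\nu-c)^\top\{I-(I-A)W\}=-\beta^\top W,$$
so $|\nu-c|_2\le|\beta|_2/\alpha$. Since $1+q_lc_l=(1+\beta_l)/\pi_l$, we conclude that
$$\big|\nabla F(\pi)-\{(x_l-m_l)/\pi_l\}_l\big|_2\le C(|\beta|_2+|v-m|_2).\tag{S.10}$$

**Step 4: Known odds.** Under (A2) we have $\beta=0$. We claim that
$$\big\||v-m|_2\big\|_p=o(\sqrt n).\tag{S.11}$$
By the identity (S.4), $\alpha|v-m|_2\le|WA(x-m)|_2+|Wm-m|_2$. Given the $Z_i$, the entries $\alpha_i(x_i-m_i)$ are independent. They are centred because $\alpha_i=(1-\pi_i)/c(G_i)$. By (S.6), the first term has $p$-norm $o(\sqrt n)$.

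For the second term, note that $|z_i-z_k|_2^2/h^2=\log s_i+\log s_k-\log w_{ik}$ within a group. By Jensen's inequality,
$$h^{-2}\sum_{i,k}w_{ik}|z_i-z_k|_2^2=\sum_i\log w_{ii}-\sum_{i,k}w_{ik}\log w_{ik}\le n\log\operatorname{tr}W.$$
Given $\epsilon>0$, choose $m_i'=m'(Z_i)\in[0,1]$, Lipschitz within each group, with $E(m_i-m_i')^2\le\epsilon$. Since $\|I-W\|_{\rm op}\le1$,
$$|Wm-m|_2\le|m-m'|_2+C_\epsilon(nh^2\log\operatorname{tr}W)^{1/2}.$$
Here $\big\||m-m'|_2^2\big\|_p\le n\epsilon+C\sqrt{np}$ by (S.6), and $h^2\log\operatorname{tr}W\to0$ by (S.5). This proves (S.11).

Now condition on all $(Z_i,x_i)$ and use (S.6) and (S.8)–(S.11). It follows that $\Delta-\sum_i\varphi_i$ is negligible.

**Step 5: Unknown odds.** Under (A3), replace each missing $x_i$ by an independent draw from the law of $x_i$ given $Z_i$ and $R_i=1$. This leaves the imputations, the $m_i$ and $\Delta-\sum_i\varphi_i$ unchanged. We may therefore assume that $x_i$ and $R_i$ are independent given $Z_i$.

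By symmetry, it suffices to treat the first halves of the groups. Steps 2 and 3 apply to them conditionally on all $(Z_i,x_i)$ and on the indicators $R^{(2)}$ of the second halves. With $c=2/\kappa$, we have $\beta_i=\pi_i/\hat\pi_i-1$.

Let $v^0$ and $A^0$ correspond to the true fidelities $\kappa(1-\pi_i)/(2\pi_i)$. These satisfy (A2), so $v^0$ obeys (S.11). The identity
$$\{I-W(I-A)\}(v-v^0)=W(A-A^0)(x-v^0)$$
gives $|v-v^0|_2\le C|\beta|_2$. By (S.9),
$$F(\pi)=\beta^\top(x-m)+\beta^\top(m-v^0)+O(|\beta|_2^2).\tag{S.12}$$

Let $J$ be the total number of cells over all groups. Both $J$ and $n\ell^b$ are $O(n^{d/(b+d)})=o(\sqrt n)$. Take an orthonormal polynomial basis on the unit cube, and transfer it to each cell by an affine change of variable. Let $\mu$ be $n$ times the volume of the cell. Call the cell *good* if it has at most $C_0\mu$ first-half subjects and the Gram matrix of its second-half subjects has smallest eigenvalue at least $c_0\mu$. Let $N_*$ be the number of first-half subjects in cells that are not good.

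Suppose for the moment that the sample size is Poisson with mean $n$, so that the cells are independent. For suitable $C_0$ and $c_0$, the density bounds and Bernstein's inequality show that a cell fails to be good with probability at most $Ce^{-c'\mu}$. For a small fixed $\lambda>0$, the Cauchy–Schwarz inequality then shows that each cell contributes a bounded factor to $Ee^{\lambda N_*}$. The Poisson size equals $n$ with probability at least $1/(e\sqrt n)$. For the actual sample, therefore, $Ee^{\lambda N_*}\le e\sqrt n\,C^J$. Thus $\|N_*\|_p\le C(J+\log n+p)$, and $N_*$ is negligible.

Let $u$ be the vector of errors $\tilde\pi_i-\pi_i$ over the good cells. On these cells $\tilde\pi=SR^{(2)}$, where $S$ depends only on the $Z_i$, satisfies $\|S\|_{\rm op}\le C$, has rank at most $CJ$, and reproduces polynomials. Hence
$$u=S(R^{(2)}-\pi^{(2)})+u^0,\qquad|u^0|_2\le C\sqrt n\,\ell^b.$$
By (S.6), $\big\||u|_2^2\big\|_p\le C(J+p+n\ell^{2b})$, so $|u|_2^2$ is negligible.

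The $\beta_i$ are bounded. On good cells, $|\beta_i|\le C|u_i|$ and $|\beta_i+u_i/\pi_i|\le Cu_i^2$. We can now bound the three terms of (S.12).

- The last term is negligible, since $|\beta|_2^2\le C(|u|_2^2+N_*)$. In particular, $\big\||\beta|_2\big\|_p=o(\sqrt n)$.
- For the first term, condition on the $Z_i$ and $R^{(2)}$. Its $p$-norm is then at most $C\sqrt p\,\big\||\beta|_2\big\|_p=o(\sqrt{np})$.
- The second term equals $-\sum_iu_i(m_i-v_i^0)/\pi_i+O(|u|_2^2+N_*)$, with the sum taken over good cells. Condition on all $(Z_i,x_i)$, which fixes $v^0$. The sum then has $p$-norm at most $C\sqrt p\,\big\||m-v^0|_2\big\|_p+Cn\ell^b=o(\sqrt{np})$.

Thus $F(\pi)$ is negligible, and (S.11) holds for $v$ as well. By (S.6), (S.8) and (S.10), $\Delta-\sum_i\varphi_i$ is again negligible.

**Step 6: Conclusions.** Put $U_n=\Delta-\sum_i\varphi_i$. The $\varphi_i$ are iid, centred and bounded by $1/\kappa$. Taking $p=2$ gives (ii).

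For (i), let $\epsilon=(\sqrt{C_1}-\sigma)/e$. There are $c_*>0$ and $n_*$ such that $\|U_n\|_p\le\epsilon\sqrt{np}$ whenever $n\ge n_*$ and $2\le p\le c_*n$. Otherwise, some sequence $p=o(n)$ would contradict negligibility. Set
$$C_2=\max(n_*,1/c_*,1/\kappa),\qquad t=\frac{\delta^2}{2(C_1n+C_2\delta)}.$$
We may assume $\delta\le n$ and $t\ge1$, since (2.5) is otherwise trivial. Then $2\le2t\le n/C_2$, so $n\ge n_*$ and $2t\le c_*n$. The inequalities of Markov and Bernstein give
$$P(|U_n|>e\epsilon\sqrt{2nt})\le e^{-2t},\qquad P\Big(\Big|\sum_i\varphi_i\Big|>\sigma\sqrt{2nt}+t/\kappa\Big)\le2e^{-t}.$$
Since $\delta\ge\sqrt{2C_1nt}+C_2t$, assertion (i) follows.

For (iii), take $p=2$ in Step 2. Let $\bar v_i(r)$ be the contribution to $v_i(r)$ of the paths in $\Gamma$. It is multilinear, and
$$\sum_i(1-r_i)|v_i(r)-\bar v_i(r)|\le N_T(r),\qquad|\partial_l\bar v_i|\le T\sum_{s=1}^T(W^s)_{il}.$$
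The Efron–Stein inequality gives $\sum_i\operatorname{var}\bar v_i(R)\le T^4\|W\|_F^2$. Hence, conditionally as in Step 2,
$$E\sum_i(1-R_i)|v_i(R)-v_i(\pi)|\le2\eta+\sqrt n\,T^2\|W\|_F=o(n).$$
Together with (S.11), this proves (iii). ∎
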